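\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}

\title{A short proof of the ergodic rate of a primal-dual method\\
with one strongly convex block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note is about the primal-dual method that Barlaud, Chambolle and Caillau
apply to robust classification and feature selection. Consider a convex-concave
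problem with bilinear coupling in which one primal block is $\rho$-strongly
convex. They showed that the ergodic $O(1/N)$ bound on the gap still holds when
the step $\tau$ of this block is replaced by $\tau/(1+\tau\rho/4)$ in the usual
step-size condition. The matrix used as a metric in the classical analysis may
then be indefinite. Our first contribution is a short, self-contained proof of
their result, with the same constants and with equality allowed in the
condition. We write the matrix as a difference $A-B$ of positive semidefinite
matrices, measure distances with $A+B$, and apply Young's inequality. Our second
contribution is a direct proof for the over-relaxed method. It gives an $O(1/N)$
bound for every relaxation parameter $\gamma\in(-1,1)$, with $(1-\gamma)\rho/4$
in place of $\rho/4$ in the condition.
\end{abstract}

\section*{Introduction}

We consider the primal-dual method of \cite{PCBC,EZC,CP11}, which solves a
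convex-concave problem by alternating proximal steps in the primal and dual
variables. He and Yuan \cite{HY} observed that it is a proximal point method in
the metric of a symmetric block matrix $M$. When $M$ is positive semidefinite,
the gap at the averaged iterates is $O(1/N)$ \cite{CP11,CP16}. The shortest
proof of this fact that we know is the four-line argument of Lu and Yang
\cite{LY}.

In the classification model of Barlaud, Chambolle and Caillau \cite{BCC}, one of
the two primal unknowns carries a $\rho$-strongly convex penalty. Their
convergence theorem turns this into a larger range of steps, with explicit
constants. An issue is that $M$ need not be semidefinite in this range, so the
classical theorem does not apply. They sharpen the proximal descent inequality
by a parallelogram identity and carry the result through the proof of
\cite[Theorem~1]{CP16}. For over-relaxation, they recast the update as an
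explicit-implicit one and appeal to a second analysis from \cite{CP16}.

We propose to skip these transformations. Let $a$ and $b$ be the differences
between two successive iterates and a test point. The subgradient inequality
bounds the gap by $\sca{Ma}{b}-\sca{Hb}{b}$, where $H$ is $M$ plus the strong
convexity term. The step-size condition ensures that $M=A-B$ and $H=A+B$ with $A$
and $B$ positive semidefinite. Hence
$2\sca{Ma}{b}\le\sca{Ha}{a}+\sca{Hb}{b}$, and the bound telescopes.

The proximal point form and the subgradient step are those of \cite{HY,LY}, while
the step-size condition and the matrix $H$ come from \cite{BCC}. Compensating an
indefinite proximal term by strong convexity is also an established idea for
ADMM \cite{LST}, and differences of semidefinite matrices are used in that
setting in \cite{MCJH}. What we add is the direct argument above and its
counterpart for over-relaxation.

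Section~\ref{sec:model} recalls the classification model, and
Section~\ref{sec:scheme} states the scheme and the estimates.
Section~\ref{sec:discussion} compares the argument with earlier ones. Complete
proofs are in Appendix~\ref{app}; they use only elementary convex analysis.

\section{A robust classification model}\label{sec:model}

Let $X\in\R^{m\times d}$ be a nonzero data matrix, and let
$Y\in\{0,1\}^{m\times k}$ assign each of the $m$ samples to one of $k$ classes.
Following \cite{BCC}, one looks for a projection matrix $W\in\R^{d\times k}$ and
centers $\mu\in\R^{k\times k}$ that minimize
\begin{equation}\label{eq:energy}
 \cE(W,\mu)=\max_{Z\in C}\Big(\sca{Z}{Y\mu-XW}-\frac\delta2\|Z\|_F^2\Big)
 +\frac\rho2\|\mu-I\|_F^2+g(W).
\end{equation}
Here $\delta,\rho\ge0$, the set $C\subset\R^{m\times k}$ is compact and convex
with diameter $D>0$, and $g$ is proper, convex and lower semicontinuous.

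If $C$ is the unit $\ell_\infty$ ball, then $D=2\sqrt{mk}$ and the first term is
the $\ell_1$ loss ($\delta=0$) or the Huber loss ($\delta>0$). If $C$ is the unit
Frobenius ball and $\delta=0$, then $D=2$ and it is the Frobenius loss. The
function $g$ may be the penalty $\lambda\|W\|_1$, or the indicator of a ball for
the $\ell_1$, nuclear, $\ell_{2,1}$ or $\ell_{1,2}$ norm, with or without an
elastic net term.

\section{Primal-dual scheme, convergence estimates}\label{sec:scheme}

\subsection{General min-max formulation}

Let $f,g,h^*$ be proper, convex, lower semicontinuous functions on Euclidean
spaces, and assume that $f-\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$.
Given linear maps $K,K'$, the problem is
\begin{equation}\label{eq:saddle}
 \min_{x,x'}\max_y\ \cL(x,x',y):=f(x)+g(x')+\sca{Kx+K'x'}{y}-h^*(y).
\end{equation}
We write $z=(x,x',y)$ and $\cD=\dom f\times\dom g\times\dom h^*$. For
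$\hat z,z\in\cD$, the gap is
\[
 \cG(\hat z,z)=\cL(\hat x,\hat x',y)-\cL(x,x',\hat y).
\]
It is convex in $\hat z$, and $\cG(\hat z,z)=-\cG(z,\hat z)$. (Test points
$z\notin\cD$ give the value $-\infty$ and can be ignored.) For steps
$\tau,\tau',\sigma>0$, the iteration $z^{n+1}=T(z^n)$ is
\begin{equation}\label{eq:iter}
\begin{aligned}
 x^{n+1}&=\prox_{\tau f}(x^n-\tau K^Ty^n),\\
 x'^{\,n+1}&=\prox_{\tau' g}(x'^{\,n}-\tau'K'^Ty^n),\\
 y^{n+1}&=\prox_{\sigma h^*}\big(y^n+\sigma K(2x^{n+1}-x^n)
          +\sigma K'(2x'^{\,n+1}-x'^{\,n})\big).
\end{aligned}
\end{equation}
Set
\[
 M=\begin{pmatrix} I/\tau&0&-K^T\\ 0&I/\tau'&-K'^T\\ -K&-K'&I/\sigma\end{pmatrix},
 \qquad
 P=\begin{pmatrix} I&0&0\\0&0&0\\0&0&0\end{pmatrix},
 \qquad H=M+\frac\rho2P.
\]
For $S\succeq0$ we write $\|u\|_S^2=\sca{Su}{u}$. The norms $\|K\|$, $\|K'\|$,
$\|X\|$ and $\|Y\|$ are operator norms.

The following is the main result of the appendix ``Convergence Analysis'' of
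\cite{BCC}, where the inequality in \eqref{eq:cond} is taken to be strict.

\begin{theorem}\label{thm:main}
In the above setting, assume that
\begin{equation}\label{eq:cond}
 \boxed{\ \sigma\Big(\frac{\tau}{1+\tau\rho/4}\|K\|^2+\tau'\|K'\|^2\Big)\le1.\ }
\end{equation}
Then $H\succeq0$. For every $z^0$, every $N\ge1$ and every $z\in\cD$, the average
$\bar z^N=\frac1N\sum_{n=1}^Nz^n$ satisfies
\begin{equation}\label{eq:rate}
 \cG(\bar z^N,z)\le\frac{\|z-z^0\|_H^2}{2N}
 \le\frac1N\bigg(\Big(\frac1\tau+\frac{3\rho}8\Big)\|x-x^0\|^2
 +\frac{\|x'-x'^{\,0}\|^2}{\tau'}+\frac{\|y-y^0\|^2}{\sigma}\bigg).
\end{equation}
\end{theorem}

\subsection{Application to classification}

For the energy \eqref{eq:energy}, the scheme reads
\begin{equation}\label{eq:algo}
\begin{aligned}
 \mu^{n+1}&=\frac{\mu^n+\tau_\mu\rho I-\tau_\mu Y^TZ^n}{1+\tau_\mu\rho},
 \qquad W^{n+1}=\prox_{\tau_Wg}(W^n+\tau_WX^TZ^n),\\
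 Z^{n+1}&=\proj_C\frac{Z^n+\sigma Y(2\mu^{n+1}-\mu^n)-\sigma X(2W^{n+1}-W^n)}
 {1+\sigma\delta}.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor}
Let $Z^0\in C$, let $(W^*,\mu^*)$ minimize $\cE$, and assume that
$\sigma\big(\frac{\tau_\mu}{1+\tau_\mu\rho/4}\|Y\|^2+\tau_W\|X\|^2\big)\le1$.
Then the averaged iterates of \eqref{eq:algo} satisfy
\begin{equation}\label{eq:primal}
 \cE(\bar W^N,\bar\mu^N)-\cE(W^*,\mu^*)\le\frac1N\bigg(\frac{D^2}\sigma
 +\Big(\frac1{\tau_\mu}+\frac{3\rho}8\Big)\|\mu^*-\mu^0\|_F^2
 +\frac{\|W^*-W^0\|_F^2}{\tau_W}\bigg).
\end{equation}
Suppose that positive bounds $\Delta_\mu\ge\|\mu^*-\mu^0\|_F$ and
$\Delta_W\ge\|W^*-W^0\|_F$ are known, with $\rho\Delta_\mu<4D\|Y\|$. Then the steps
\begin{equation}\label{eq:steps}
 \frac1{\tau_\mu}=\frac{D\|Y\|}{\Delta_\mu}-\frac\rho4,\qquad
 \tau_W=\frac{\Delta_W}{D\|X\|},\qquad
 \sigma=\frac{D}{\Delta_\mu\|Y\|+\Delta_W\|X\|}
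\end{equation}
are admissible, and they make the right-hand side of \eqref{eq:primal} at most
$\frac{D}{2N}\big(5\Delta_\mu\|Y\|+4\Delta_W\|X\|\big)$.
\end{corollary}

Taking $D=2\sqrt{mk}$ or $D=2$ gives the energy estimates of \cite{BCC}. The
steps \eqref{eq:steps}, which are the ones proposed there, meet the condition
with equality. This is why it is useful to allow equality in \eqref{eq:cond}.

\subsection{Over-relaxation}

For $\gamma\in(-1,1)$, the relaxed scheme is
\begin{equation}\label{eq:relax}
 \hat z^{n+1}=T(z^n),\qquad z^{n+1}=\hat z^{n+1}+\gamma(\hat z^{n+1}-z^n).
\end{equation}
As in \cite{BCC}, one averages the points $\hat z^n$, which lie in $\cD$.

\begin{theorem}\label{thm:relax}
In the setting of \eqref{eq:saddle}, let $\gamma\in(-1,1)$ and
$0\le s\le1-\gamma$. Put $\kappa=s-s^2/(1-\gamma)$ and $H_s=M+s\rho P$, and
assume that
\begin{equation}\label{eq:condrelax}
 \sigma\Big(\frac{\tau}{1+\kappa\tau\rho}\|K\|^2+\tau'\|K'\|^2\Big)\le1.
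\end{equation}
Then $H_s\succeq0$. For every $z^0$, every $N\ge1$ and every $z\in\cD$,
\begin{equation}\label{eq:raterelax}
 \cG\Big(\frac1N\sum_{n=1}^N\hat z^n,\,z\Big)\le\frac{\|z-z^0\|_{H_s}^2}{2(1+\gamma)N}.
\end{equation}
The second bound in \eqref{eq:rate} also holds for this average, with $N$
replaced by $(1+\gamma)N$ and $3/8$ by $(s+\kappa)/2$.
\end{theorem}

Three values of $s$ are of interest.
\begin{itemize}
\item $s=0$ gives $\kappa=0$. This is the classical estimate \cite{CP16}, which
is used in \cite{BCC} for $\gamma\ge1/2$.
\item $s=1/2$, for $\gamma\le1/2$, gives $H_s=H$ and
$\kappa=\frac{1-2\gamma}{4(1-\gamma)}$. This is the condition of \cite{BCC} for
$\gamma<1/2$. The coefficient $(s+\kappa)/2$ is at most $3/8$ when $\gamma\ge0$,
and lies between $3/8$ and $7/16$ when $\gamma<0$. (For this condition,
\cite{BCC} announces rates similar to \eqref{eq:rate} without writing them out.)
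\item $s=(1-\gamma)/2$ gives the largest value, $\kappa=(1-\gamma)/4$. Thus
strong convexity enlarges the range of steps for every $\gamma\in(-1,1)$,
including $\gamma\ge1/2$.
\end{itemize}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} is not a special case of the classical result for
$M\succeq0$. For scalar variables with $K=1$, $K'=0$, $\tau=1$, $\rho=4$ and
$\sigma=3/2$, condition \eqref{eq:cond} holds strictly, yet $\sca{Mu}{u}=-1/2$
for $u=(1,0,3/2)$.

The shortest proof that we can assemble from earlier work inserts the idea of
\cite{BCC} into the argument of \cite{LY}. After the subgradient inequality, it
needs four operations:
(i) expand by the three-point identity for the indefinite form $M$;
(ii) share the strong convexity term between two successive iterates;
(iii) convert the shared part into a multiple of $\|x^{n+1}-x^n\|^2$ by the
parallelogram identity;
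(iv) absorb the indefinite remainder left by (i).
We replace all four by the single line \eqref{eq:key}, and never have to estimate
the increment $z^{n+1}-z^n$. Both routes arrive at the same one-step inequality,
and for $\rho=0$ ours is essentially the proof in \cite{LY}. The gain is that
$\rho>0$ now costs no further step.

The argument also explains the constant $1/4$. Young's inequality for the pair
$(M,H)$ requires $-H\preceq M\preceq H$. The upper bound is automatic, and the
lower bound is $M+\frac\rho4P\succeq0$.

We do not claim that \eqref{eq:cond} is necessary for convergence. Ma, Cai, Jiang
and Han \cite{MCJH} obtain convergence of the iterates, and sublinear rates,
under a weaker condition, through the theory of ADMM with indefinite proximal
terms. For schemes with an explicit gradient step, Dai and Yan \cite{DY} extend
gap estimates to larger steps by using a second Lyapunov function centered at a
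saddle point. Both analyses are longer than the one needed for \eqref{eq:rate}.

\section{Conclusion}

Under \eqref{eq:cond}, the convergence theorem of \cite{BCC} follows from a
subgradient inequality and Young's inequality. Under \eqref{eq:condrelax}, the
same subgradient inequality and one completed square handle over-relaxation. All
these estimates concern averaged iterates and constant steps.

\appendix
\section{Convergence analysis}\label{app}

We use Young's inequality in the form
$2\sca{Su}{v}\le\|u\|_S^2+\|v\|_S^2$ for $S\succeq0$.

\subsection{Convergence of the basic scheme}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $B=\frac\rho4P$ and $A=M+B$, so that
\[
 M=A-B,\qquad H=A+B.
\]

\emph{The step-size condition.} Let $1/t=1/\tau+\rho/4$. For
$u=(\xi,\xi',\zeta)$, let
$q(u)=\|\xi\|^2/t+\|\xi'\|^2/\tau'+\|\zeta\|^2/\sigma$. By \eqref{eq:cond},
\begin{equation}\label{eq:psd}
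 |\sca{Au}{u}-q(u)|=2|\sca{K\xi+K'\xi'}{\zeta}|
 \le\frac{\|\xi\|^2}t+\frac{\|\xi'\|^2}{\tau'}
 +\big(t\|K\|^2+\tau'\|K'\|^2\big)\|\zeta\|^2\le q(u).
\end{equation}
Hence $A\succeq0$, $H\succeq0$ and $\frac12\|u\|_H^2\le q(u)+\frac\rho8\|\xi\|^2$.
The last bound is the second inequality in \eqref{eq:rate}.

\emph{The subgradient inequality.} The optimality conditions of the three
proximal steps \eqref{eq:iter} can be written as
\[
 M(z^n-z^{n+1})\in
 \begin{pmatrix}
 \partial f(x^{n+1})+K^Ty^{n+1}\\
 \partial g(x'^{\,n+1})+K'^Ty^{n+1}\\
 \partial h^*(y^{n+1})-Kx^{n+1}-K'x'^{\,n+1}
 \end{pmatrix}.
\]
The right-hand side is the subdifferential at $z^{n+1}$ of $\cG(\cdot,z^{n+1})$,
extended by $+\infty$ outside $\cD$. This function is separable, convex,
$\rho$-strongly convex in its first block, and zero at $z^{n+1}$. With $a=z^n-z$
and $b=z^{n+1}-z$, its subgradient inequality at the point $z$ gives
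\begin{equation}\label{eq:sub}
 \cG(z^{n+1},z)=-\cG(z,z^{n+1})
 \le\sca{M(a-b)}{b}-\frac\rho2\|Pb\|^2=\sca{Ma}{b}-\sca{Hb}{b}.
\end{equation}

\emph{The estimate.} Since $A,B\succeq0$, Young's inequality gives
\begin{equation}\label{eq:key}
 \sca{Ma}{b}=\sca{Aa}{b}+\sca{B(-a)}{b}\le\tfrac12\|a\|_H^2+\tfrac12\|b\|_H^2.
\end{equation}
Therefore $\cG(z^{n+1},z)\le\frac12\|z^n-z\|_H^2-\frac12\|z^{n+1}-z\|_H^2$.
Summing over $n=0,\dots,N-1$ and using the convexity of $\cG(\cdot,z)$ proves the
first inequality in \eqref{eq:rate}.
\end{proof}

\subsection{Primal energy and choice of the steps}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $(x,x',y)=(\mu,W,Z)$, $(\tau,\tau')=(\tau_\mu,\tau_W)$, $K=Y$, $K'=-X$ and
$f=\frac\rho2\|\cdot-I\|_F^2$. Let $h^*$ equal $\frac\delta2\|\cdot\|_F^2$ on $C$
and $+\infty$ elsewhere. Then \eqref{eq:iter} is \eqref{eq:algo}, and
$\cE(W,\mu)=\max_{Z\in C}\cL(\mu,W,Z)$. Consequently
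\[
 \cE(\bar W^N,\bar\mu^N)-\cE(W^*,\mu^*)
 \le\max_{Z\in C}\cG\big(\bar z^N,(\mu^*,W^*,Z)\big).
\]
Since $\|Z-Z^0\|_F\le D$ on $C$, \eqref{eq:rate} yields \eqref{eq:primal}.

For the steps \eqref{eq:steps} we have
$\tau_\mu/(1+\tau_\mu\rho/4)=\Delta_\mu/(D\|Y\|)$, so the step-size condition
holds with equality. The bracket in \eqref{eq:primal} is then at most
\[
 2D\big(\Delta_\mu\|Y\|+\Delta_W\|X\|\big)+\frac\rho8\Delta_\mu^2,
\]
and $\rho\Delta_\mu^2/8\le D\Delta_\mu\|Y\|/2$.
\end{proof}

\begin{remark}
The step $\tau$ enters Appendix~\ref{app:main} only through $1/\tau$. When
$\rho>0$, the proof therefore also covers $1/\tau=0$, where $x^{n+1}$ minimizes
$f+\sca{K\,\cdot}{y^n}$. This handles the limiting case $\rho\Delta_\mu=4D\|Y\|$
of \eqref{eq:steps}. For fixed centers $\mu=I$, one drops the block $x$ and
subtracts $\sca{\cdot}{Y}$ from $h^*$. The condition becomes
$\sigma\tau_W\|X\|^2\le1$.
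\end{remark}

\subsection{Convergence with over-relaxation}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Note that $\kappa\ge0$. By \eqref{eq:condrelax}, the computation \eqref{eq:psd}
applies with $A=M+\kappa\rho P$ and $1/t=1/\tau+\kappa\rho$. Thus
$M+\kappa\rho P\succeq0$, that is,
\begin{equation}\label{eq:psdrelax}
 (1-\gamma)H_s\succeq s^2\rho P\succeq0.
\end{equation}
It also gives $\frac12\|u\|_{H_s}^2\le q(u)+\frac12(s-\kappa)\rho\|\xi\|^2$, so
the last assertion of the theorem follows from \eqref{eq:raterelax}.

Let $b=\hat z^{n+1}-z$ and $e=z^n-\hat z^{n+1}$. Then $z^n-z=b+e$ and
$z^{n+1}-z=b-\gamma e$. Inequality \eqref{eq:sub} uses no condition on the steps,
so it holds for the step from $z^n$ to $\hat z^{n+1}$. Completing the square and
using \eqref{eq:psdrelax}, we get
\begin{align*}
 2\,\cG(\hat z^{n+1},z)
 &\le2\sca{Me}{b}-\rho\|Pb\|^2\\
 &=2\sca{H_se}{b}+s^2\rho\|Pe\|^2-\rho\|P(b+se)\|^2\\
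 &\le2\sca{H_se}{b}+(1-\gamma)\|e\|_{H_s}^2\\
 &=\frac{\|b+e\|_{H_s}^2-\|b-\gamma e\|_{H_s}^2}{1+\gamma}.
\end{align*}
The right-hand side telescopes over $n=0,\dots,N-1$, and the convexity of
$\cG(\cdot,z)$ gives \eqref{eq:raterelax}.
\end{proof}

\end{document}
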